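# When Is a Fuzzy Neighborhood Optimal for Estimating the Regression Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy set estimator of the regression function is the plain mean of the responses retained by a random thinning. We ask when this is better than averaging the nearest neighbors. We take a random regression function with stationary increments and roughness index $0<H<1$, defined by its spectral density. The errors are homoscedastic, and the design density behaves like a power near the point of estimation, which is an interior point or, in dimension one, an endpoint. We compute the least asymptotic mean square error among all rules that select observations without looking at the responses and then average them. A fuzzy set estimator always attains it. Nearest neighbors attain it if and only if $d+2H\ge2$, where $d$ is the dimension. Otherwise the optimal thinning function is an incomplete beta function, and every optimal rule asymptotically selects points in the proportions that it prescribes. For a uniform design and a power variogram, we decide for every sample size whether the centered window is the best thinning of its expected size. For $d=1$ and a concave variogram, nearest neighbors lose at most a factor of two, and this constant is sharp.

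## 1. Introduction

The fuzzy set method of Falk and Liese [1] replaces the window around a point $x_0$ by a thinned point process (see Reiss [2]). The observation $X_i$ is retained with probability $\varphi((X_i-x_0)/b_n)$, so the thinning function $\varphi$ acts as the membership function of a fuzzy neighborhood. Fajardo et al. [3] estimate the regression function by

$$\widehat r_n(x_0)=\frac{\sum_{i=1}^nY_iU_i}{\sum_{i=1}^nU_i},\tag{1.1}$$

where $U_i\in\{0,1\}$ records whether $X_i$ is retained.

The choice of $\varphi$ was studied by Fajardo [4], and later for densities [5] and near a boundary [6]. The recommendation in [4] is a parabola. However, in the twice differentiable setting of that paper the best thinning function is the indicator of an interval, and the reported improvement over all kernel estimators does not hold (see Remark 2.3). A more basic question remains. *If the selected responses are to be averaged with equal weights, can it be optimal to discard an observation and keep a more distant one?*

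In this paper we answer it for regression functions that are locally like a fractional Brownian motion of index $H$, with the error averaged over the regression function (conditions (C1)–(C3) below). Asymptotically, the answer is yes exactly when $d=1$ and $H<1/2$. At an interior point where the design density is continuous and positive, the optimal thinning function is then

$$\varphi_*(u)=I\left(\min\{1,u^{-2}\};\,1+H,\,\tfrac12-H\right),\tag{1.2}$$

where $I(\cdot\,;a,b)$ is the distribution function of the $\mathrm{Beta}(a,b)$ law. Independent thinning with $\varphi_*$ is asymptotically as good as a search through all $2^n$ subsets of the design. The function $\varphi_*$ also minimizes the asymptotic integrated error, the criterion of [4], for a fixed curve with the same roughness in $L^2$ (condition (C4)). In our numerical examples the gain is small at interior points. At a sparsely sampled endpoint it can approach one half of the error.

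The closest statistical results that we know optimize real weights. Samworth [7] does so for nearest neighbors in smooth models. Watson and Leadbetter [8] and van Eeden [9] treat kernels for densities of limited smoothness. Nuzman and Poor [10] and Blu and Unser [11] obtain linear predictors of fractional Brownian motion. These results do not determine the best subset for an equal-weight mean.

Equal weights lead to an energy minimization under an upper bound on a density, known as partial balayage (see Gustafsson and Roos [12]). Vázquez [13] found that the fractional obstacle problem with a point source produces a flat profile with power tails, and he gave explicit formulas describing it; see also Frómeta and Jara [14]. Our interior problem with positive design density is of this kind, and we claim no novelty for that shape in potential theory. Our construction, which also covers endpoints and vanishing densities, uses an identity of Pólya and Szegő [15] and the inversion method of Riesz [16]. To our knowledge, the statistical threshold, the optimality among all selection rules and the two finite sample theorems are new.

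Section 2 presents the estimator, the conditions and an exact formula for the error. Section 3 states the results, Section 4 evaluates the constants, and Section 5 contains the proofs.

## 2. Fuzzy Set Estimator of the Regression Function and Its Exact Error

Let $(X_i,Y_i)$, $i\ge1$, be observations in $\mathbb R^d\times\mathbb R$. Let $V_i$ be independent variables, uniform on $[0,1]$.

**Definition 2.1.** A *thinning function* is a measurable map $\varphi:\mathbb R^d\to[0,1]$. Given $b_n>0$, put

$$U_i=\mathbb 1\{V_i\le\varphi((X_i-x_0)/b_n)\},\qquad \tau_n=\sum_{i=1}^nU_i.$$

The *fuzzy set estimator* is (1.1) if $\tau_n>0$, and $0$ otherwise.

**Definition 2.2.** A *selection rule* is a set $S_n\subset\{1,\dots,n\}$ that depends measurably on $(X_i,V_i)_{i\le n}$. Its estimator $\overline Y_{S_n}$ is the mean of the $Y_i$ with $i\in S_n$, and is $0$ if $S_n$ is empty. It is a *nearest neighbor rule* if $S_n=\{i:|X_i-x_0|\le\rho_n\}$ for a possibly random radius $\rho_n$.

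Every fuzzy set estimator comes from a selection rule, even if $\varphi$ varies with $n$. Fixed windows and $k$ nearest neighbors are both nearest neighbor rules.

*Remark 2.3.* Put $K=\varphi/\int\varphi$. Formulas (3.2) and (3.11) of [4] give the fuzzy set estimator and the kernel estimator with kernel $K$ the same leading bias. Their variance constants satisfy $\int K^2\le1/\int\varphi$, because $\varphi^2\le\varphi$, with equality only for indicators. Hence inequality (3.30) of [4] fails: its parabola has $(5/4)^{4/5}$ times the optimal error of the Epanechnikov kernel. Moreover, for a given $\int\varphi$, a centered interval minimizes $\int u^2\varphi$, and therefore the constant (3.7) of [4]. All our comparisons are between equal-weight means.

We write $q=2H$ with $0<H<1$, and define $c>0$ by

$$|h|^q=c\int|1-e^{i\xi\cdot h}|^2|\xi|^{-d-q}\,d\xi .\tag{2.1}$$

For the pointwise results we place $x_0$ at the origin. We use the following conditions.

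**(C1)** $Y_i=r(X_i)+\varepsilon_i$. The $X_i$ are i.i.d. with a bounded density $f$. The $\varepsilon_i$ are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. The function $r$ and the sequences $(X_i)$, $(\varepsilon_i)$, $(V_i)$ are independent.

**(C2)** Either $\Omega=\mathbb R^d$ (interior point), or $d=1$ and $\Omega=[0,\infty)$ (endpoint). The density $f$ vanishes outside a bounded subset of $\Omega$, and $f(x)\sim f_0|x|^\beta$ as $x\to0$ in $\Omega$, with $f_0>0$ and $\beta\ge0$.

**(C3)** $r$ is a measurable random function with $0<\mathbb E\,r(0)^2<\infty$ and variogram

$$\gamma(h)=\mathbb E[r(x+h)-r(x)]^2=\int|1-e^{i\xi\cdot h}|^2g(\xi)\,d\xi .$$

Here $g\ge0$ is even, $\int\min\{1,|\xi|^2\}g(\xi)\,d\xi<\infty$, and $g(\xi)\sim\kappa c|\xi|^{-d-q}$ as $|\xi|\to\infty$, with $\kappa>0$.

**(C4)** $d=1$, and $r$ is nonrandom, measurable, bounded and compactly supported. As $h\to0$, the measures $|h|^{-q}[r(x+h)-r(x)]^2dx$ converge weakly to a finite measure $\Lambda$. The compact interval $J$ satisfies $\Lambda(J)>0=\Lambda(\partial J)$, and $f$ is continuous and positive near $J$.

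*Remark 2.4.* Condition (C3) is customary in spatial statistics (see Stein [17]) and does not require normality. It covers Matérn fields of smoothness $H$, and fractional Brownian motion pinned at a point other than $x_0$. The case $\beta>0$ is a degenerate design in the sense of Gaïffas [18].

Condition (C4) is an alternative to (C2)–(C3). Step functions satisfy its convergence requirement with $H=1/2$. For $H\le1/2$, so does almost every path of a standard fractional Brownian motion $B$, multiplied by a smooth cutoff. Indeed, almost surely $|h|^{-q}\int_s^t[B(x+h)-B(x)]^2dx\to t-s$ for all $s<t$ (Marcus and Rosen [19]).

Suppose that $\alpha=\mathbb E\,\varphi(X_1/b_n)>0$. Then $\tau_n$ is binomial $\mathcal B(n,\alpha)$, and we put

$$\eta=\eta(n,\alpha)=\mathbb E[\tau_n^{-1}\mid\tau_n>0].$$

**Proposition 2.5.** *Assume (C1)–(C3). Let $T,T'$ be independent with density $\varphi(x/b_n)f(x)/\alpha$. Then*

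$$\mathbb E\left[(\widehat r_n(0)-r(0))^2\mid\tau_n>0\right]=\eta\sigma^2+\mathbb E\gamma(T)-\frac{1-\eta}{2}\,\mathbb E\gamma(T-T').\tag{2.2}$$

The last term rewards retained points for being far from one another. This is the source of the advantage of a fuzzy neighborhood.

## 3. Statistical Methodology

In this section we obtain the asymptotic error, minimize it over thinning functions, and compare the minimum with arbitrary selection rules. Put

$$D=d+\beta,\qquad p=\frac qD,\qquad \lambda(du)=|u|^\beta\mathbb 1_\Omega(u)\,du,$$

$$h_n=\left(\frac{\sigma^2}{\kappa f_0n}\right)^{1/(D+q)},\qquad N_n=nf_0h_n^D,\qquad v_n=\kappa h_n^q=\frac{\sigma^2}{N_n}.$$

We call $\varphi$ *admissible* if $m_\varphi=\int\varphi\,d\lambda$ is positive and $\int(1+|u|^q)\varphi\,d\lambda<\infty$. For independent $Z,Z'$ with law $\nu_\varphi=\varphi\lambda/m_\varphi$, define

$$A_\varphi=m_\varphi^{-p}\left[\mathbb E|Z|^q-\tfrac12\mathbb E|Z-Z'|^q\right],\qquad C_\varphi=(1+p)\,p^{-p/(1+p)}A_\varphi^{1/(1+p)}.\tag{3.1}$$

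Both constants are positive and are unchanged by dilations of $\varphi$.

**Theorem 3.1.** *Assume (C1)–(C3). Let $\varphi$ be admissible and $b_n=th_n$, with $t>0$. Then*

$$v_n^{-1}\,\mathbb E[\widehat r_n(0)-r(0)]^2\longrightarrow\frac1m+A_\varphi m^p,\qquad m=t^Dm_\varphi .\tag{3.2}$$

*The limit has minimum $C_\varphi$, attained only at $m=(pA_\varphi)^{-1/(1+p)}$.*

Next we minimize $C_\varphi$. Let $\chi$ be the indicator of the unit ball. When $d=1$, let $j=2$ at an interior point and $j=1$ at an endpoint. Define

$$\varphi_*(u)=\begin{cases}\chi(u),& d+2H\ge2,\\[1mm] I\left(\min\{1,|u|^{-j}\};\ \frac12+H+\frac Dj,\ \frac12-H\right),& d=1,\ H<\frac12.\end{cases}\tag{3.3}$$

In the second case $\varphi_*$ equals $1$ for $|u|\le1$, lies strictly between $0$ and $1$ elsewhere, and decays like $|u|^{-D-j(H+1/2)}$. We write $m_*,\nu_*,A_*,C_*$ for the quantities attached to $\varphi_*$, and $t_*$ for its optimal value of $t$.

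**Theorem 3.2.** *The function $\varphi_*$ is admissible. Every admissible $\varphi$ satisfies $C_\varphi\ge C_*$, with equality if and only if $\varphi$ is a dilation of $\varphi_*$ almost everywhere on $\Omega$. If $d=1$ and $H<1/2$, then*

$$m_*=\frac{j}{D\mu(D)},\qquad A_*=\frac{D^2\mu(-q)\,m_*^{-p}}{(D+q)(2D+q)},\qquad\text{where }\ \mu(s)=\frac{\Gamma(\frac12+H+\frac sj)}{\Gamma(\frac12+H)\,\Gamma(1+\frac sj)}.\tag{3.4}$$

Our main result says that neither dependent thinning nor knowledge of the whole design can improve $C_*$.

**Theorem 3.3.** *Assume (C1)–(C3). Let $(S_n)$ be any sequence of selection rules, and put $E_n=v_n^{-1}\mathbb E[\overline Y_{S_n}-r(0)]^2$.*

*(i) We have $\liminf E_n\ge C_*$. For the fuzzy set estimator with $\varphi_*$ and $b_n=t_*h_n$, we have $E_n\to C_*$.*

*(ii) If $E_n\to C_*$, then for every bounded continuous $\phi$,*

$$\frac1{N_n}\sum_{i\in S_n}\phi(X_i/h_n)\longrightarrow\int\phi(u)\,\varphi_*(u/t_*)\,\lambda(du)\quad\text{in probability}.\tag{3.5}$$

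*(iii) For nearest neighbor rules, $\liminf E_n\ge C_\chi$, and a fixed window attains this bound. Thus such rules can attain $C_*$ if and only if $d+2H\ge2$.*

By (ii), when $d=1$ and $H<1/2$ even a nonrandomized optimal rule is fuzzy in the limit: near $uh_n$ it keeps a fraction $\varphi_*(u/t_*)$ of the observations.

The transition can also be located exactly for every sample size.

**Theorem 3.4.** *Assume (C1) and (C3), with $\gamma(h)=\kappa|h|^{2H}$ and $X_1$ uniform on a ball centered at $0$. Fix $n\ge1$ and $\alpha\in(0,1)$. Among thinning functions with retention probability $\alpha$, the indicator of a centered ball minimizes (2.2) if and only if*

$$d+2H\ge2\qquad\text{or}\qquad\eta(n,\alpha)\ge1-H\,4^{1-H}.\tag{3.6}$$

We now bound the possible gain. For a set $S$ of indices, put

$$Q(S)=\mathbb E\left[(\overline Y_S-r(0))^2\mid X_1,\dots,X_n\right].$$

**Theorem 3.5.** *Assume (C1) and (C3), with $d=1$ and $\gamma$ concave on $[0,\infty)$. Let $S$ have $k\ge1$ elements, and let $S^\circ$ index the $k$ design points nearest to $0$. Then*

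$$Q(S^\circ)\le2Q(S)-\sigma^2/k.\tag{3.7}$$

*The factor $2$ cannot be lowered uniformly over these models. In fact, at an endpoint,*

$$\lim_{H\downarrow0}\ \lim_{\beta\to\infty}\ C_\chi/C_*=2 .\tag{3.8}$$

Finally, we return to the integrated error of a fixed curve.

**Theorem 3.6.** *Assume (C1) and (C4), and take $\Omega=\mathbb R$ and $\beta=0$ in (3.1) and (3.3). Let $\varphi$ be admissible, $b_n=tn^{-1/(1+q)}$ with $t>0$, and $a_n=b_n\int\varphi$. Then*

$$\int_J\mathbb E[\widehat r_n(x)-r(x)]^2dx\sim\frac{\sigma^2}{na_n}\int_J\frac{dx}{f(x)}+\Lambda(J)A_\varphi a_n^{q}.\tag{3.9}$$

*After optimization in $t$, the right side is minimized exactly by the dilations of $\varphi_*$, up to null sets. This is (1.2) for $H<1/2$, and the indicator of a centered interval for $1/2\le H<1$.*

## 4. Numerical Illustration

We evaluate the limiting ratio $C_*/C_\chi=(A_*/A_\chi)^{1/(1+p)}$ for $d=1$. The values come from closed formulas, without simulation. At an interior point with $\beta=0$, direct integration gives

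$$A_\chi=\frac{(2+q)2^{-q}-1}{(1+q)(2+q)}.$$

For endpoints we use (5.9) below.

**Table 1:** Error of the optimal fuzzy set estimator divided by that of the best nearest neighbor rule, as $n\to\infty$.

| $H$ | Interior, $\beta=0$ | Endpoint, $\beta=0$ | Endpoint, $\beta=2$ | Endpoint, $\beta\to\infty$ |
|---|---|---|---|---|
| 0.1 | 0.994 | 0.969 | 0.927 | 0.640 |
| 0.2 | 0.994 | 0.970 | 0.934 | 0.774 |
| 0.3 | 0.997 | 0.982 | 0.962 | 0.889 |
| 0.4 | 0.999 | 0.995 | 0.989 | 0.970 |
| $\ge0.5$ | 1 | 1 | 1 | 1 |

With a positive design density, the tabulated gain is below 1% in the interior and up to about 3% at an endpoint. It is larger where the design is sparse. The selected set changes more than the error does: at an endpoint with $\beta=0$, a fraction $1-\mu(1)=\frac12-H$ of the retained points lies where $0<\varphi_*<1$.

The effect does not need large samples. The inequality $1/k\le2/(k+1)$ gives $\eta\le2/(n\alpha)$. For $d=1$ and $H=1/4$, the threshold in (3.6) is $1-2^{-1/2}>2/7$. So in the setting of Theorem 3.4, an interval containing seven observations on average is already suboptimal.

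## 5. Proofs

Throughout, $M$ denotes a finite constant that may change from line to line. For a finite measure $\nu$, put $\widehat\nu(\xi)=\int e^{i\xi\cdot x}\nu(dx)$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(c|\xi|^{-d-q}d\xi)$, and define

$$\mathcal E(\nu)=\|1-\widehat\nu\|^2\in[0,\infty].$$

Since $\widehat\nu$ is continuous, $\mathcal E(\nu)<\infty$ forces $\nu$ to have mass one.

If $T,T'$ are independent with law $\pi$, then

$$|1-\widehat\pi(\xi)|^2=\mathbb E|1-e^{i\xi\cdot T}|^2-\tfrac12\mathbb E|1-e^{i\xi\cdot(T-T')}|^2 .$$

Therefore, whenever $\mathbb E\gamma(T)<\infty$,

$$\int|1-\widehat\pi|^2g\,d\xi=\mathbb E\gamma(T)-\tfrac12\mathbb E\gamma(T-T').\tag{5.1}$$

In the same way, (2.1) gives $\mathcal E(\nu_\varphi)=A_\varphi m_\varphi^p$. In particular $A_\varphi>0$.

### 5.1. Proofs of Proposition 2.5 and Theorem 3.1

We have $\mathbb E[(r(x)-r(0))(r(y)-r(0))]=\frac12[\gamma(x)+\gamma(y)-\gamma(x-y)]$. Let $|S|=k\ge1$, and let $\pi_S$ be the empirical law of the $X_i$ with $i\in S$. Then

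$$Q(S)=\frac{\sigma^2}k+\frac1k\sum_{i\in S}\gamma(X_i)-\frac1{2k^2}\sum_{i,l\in S}\gamma(X_i-X_l)=\frac{\sigma^2}{k}+\int|1-\widehat\pi_S|^2g\,d\xi.\tag{5.2}$$

Given $U_1,\dots,U_n$, the retained points are independent copies of $T$. The double sum has $k(k-1)$ terms off the diagonal, and its diagonal terms vanish. Taking expectations gives (2.2).

The part of $\gamma(h)$ that comes from a bounded set of frequencies is $O(|h|^2)$. Hence (C3) and (2.1) give $\gamma(h)\sim\kappa|h|^q$ as $h\to0$, and $\gamma(h)\le M|h|^q$ on bounded sets. By (C2), $f(b_nu)/(f_0b_n^\beta)$ is at most $M|u|^\beta$ and tends to $|u|^\beta$ almost everywhere on $\Omega$. Since $f$ has bounded support, dominated convergence yields

$$n\alpha\sim N_nm,\qquad \mathbb E\gamma(T)\sim v_nt^q\,\mathbb E|Z|^q,\qquad\mathbb E\gamma(T-T')\sim v_nt^q\,\mathbb E|Z-Z'|^q .$$

For $k\ge1$ we have $\frac1{k+1}\le\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$. Summing against the binomial law shows that $\eta\sim1/(n\alpha)$ as $n\alpha\to\infty$. Also $\mathbb P(\tau_n=0)\le e^{-n\alpha}=o(v_n)$. Substitution in (2.2) proves (3.2), and differentiation in $m$ gives the minimum. $\square$

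### 5.2. Proof of Theorem 3.2

We first treat the case in which the ball is optimal.

**Lemma 5.1.** *Let $d+q\ge2$ and $0\le\theta\le1$, and let $Z$ have law $\nu_\chi$. On $\Omega$, the function $G_\theta(x)=|x|^q-\theta\,\mathbb E|x-Z|^q$ is a nondecreasing function of $|x|$.*

*Proof.* It suffices to take $\theta=1$. At an endpoint we have $q\ge1$ and $Z\ge0$, so $x^q-|x-Z|^q$ is nondecreasing by convexity.

At an interior point, put $k_\epsilon(x)=(\epsilon+|x|^2)^H$. Then

$$\Delta k_\epsilon=q(d+q-2)(\epsilon+|x|^2)^{H-1}+q(2-q)\,\epsilon\,(\epsilon+|x|^2)^{H-2}$$

is a decreasing function of $|x|$. Its integral over a ball of given radius is therefore largest when the ball is centered at $0$. By the divergence theorem, the radial function $k_\epsilon(x)-\mathbb Ek_\epsilon(x-Z)$ has a nonnegative radial derivative. Let $\epsilon\to0$. $\square$

The next lemma constructs the fuzzy optimum.

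**Lemma 5.2.** *Let $d=1$ and $q<1$. Then $\varphi_*$ is admissible and (3.4) holds. If $Z$ has law $\nu_*$, then $\mathbb E|x-Z|^q\ge|x|^q$ for all $x$, with equality when $x\in\Omega$ and $|x|\ge1$.*

*Proof.* Put $a=(1+q)/2$ and $[\ell,1]=[-1,1]\cap\Omega$. On this interval consider the measure

$$\omega(dw)=c_1[(w-\ell)(1-w)]^{-a}dw,$$

and let $\Phi(z)=\int|z-w|^q\,\omega(dw)$ for $z\in\mathbb R$.

The function $\Phi$ is constant on $[\ell,1]$. This is the identity of [15], and we recall a proof. By an affine change of variable we may take $\ell=0$. For $0<z<1$, the substitution $y=w(1-z)/(z(1-w))$ gives

$$\int_0^z(z-w)^{q-1}[w(1-w)]^{-a}dw=\mathrm B(1-a,q)\,[z(1-z)]^{a-1},$$

where $\mathrm B$ is the beta function. The right side is invariant under $z\mapsto1-z$, so it also equals $\int_z^1(w-z)^{q-1}[w(1-w)]^{-a}dw$. Thus the absolutely continuous function $\Phi$ has zero derivative on $(0,1)$.

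Choose $c_1$ so that $\Phi=1$ on $[\ell,1]$. Outside this interval $\Phi$ increases with the distance to it, so $\Phi\ge1$ everywhere.

Since $\Phi(0)=1$, the measure $|w|^q\omega(dw)$ is the law of a random variable $W$. A change of variable shows that $|W|^j$ is $\mathrm{Beta}(a,1-a)$. Moreover $W$ is symmetric if $j=2$ and positive if $j=1$. In particular, $\mathbb E|W|^s=\mu(s)$ for $s>-ja$, which includes $s=-q$. For $\rho>0$ and $x\neq0$,

$$\mathbb E|x-\rho/W|^q=\int|xw-\rho|^q\omega(dw)=|x|^q\,\Phi(\rho/x)\ge|x|^q,\tag{5.3}$$

with equality if $x\in\Omega$ and $|x|\ge\rho$.

Let $R$ be independent of $W$, with density $D\rho^{D-1}$ on $(0,1)$, and put $Z=R/W$. The density of $Z$ at $u\in\Omega\setminus\{0\}$ is

$$D|u|^{D-1}\,\mathbb E\left[|W|^D\mathbb 1\{0<uW<1\}\right]=\frac{D\mu(D)}{j}\,|u|^\beta\varphi_*(u).$$

So $Z$ has law $\nu_*$, and $m_*$ is as stated. Averaging (5.3) over $R$ proves the last assertion of the lemma.

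Next, $\mathbb E|Z|^q=\mu(-q)D/(D+q)$ is finite, so $\varphi_*$ is admissible. Let $Z'=R'/W'$ be an independent copy of $Z$. On $\{R<R'\}$ we have $|Z'|\ge R$, so integrating $|Z'-R/W|^q$ over $W$ gives $|Z'|^q$ by (5.3). By symmetry,

$$\mathbb E|Z-Z'|^q=\mu(-q)\,\mathbb E\max\{R,R'\}^q=\mu(-q)\frac{2D}{2D+q}.$$

Substitution in (3.1) gives $A_*$. $\square$

The following lemma makes no moment assumption on $\nu$. This is needed in the proof of Theorem 3.3.

**Lemma 5.3.** *Let $0<m<\infty$, and let $\nu\le\lambda/m$ be a probability measure. Then $\mathcal E(\nu)\ge A_*m^p$. Equality holds if and only if $\nu=\varphi_*(\cdot/t)\lambda/m$, where $t^D=m/m_*$.*

*Proof.* By dilation we may take $m=m_*$, and we may assume $\mathcal E(\nu)<\infty$. Write

$$e_x(\xi)=1-e^{i\xi\cdot x},\qquad e_\nu=1-\widehat\nu,\qquad e_*=1-\widehat\nu_* .$$

Let $Z$ have law $\nu_*$, and put $G(x)=|x|^q-\mathbb E|x-Z|^q$. Polarization of (2.1) gives

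$$2\,\mathrm{Re}\langle e_x,e_*\rangle=G(x)+\mathbb E|Z|^q.\tag{5.4}$$

We check that (5.4) may be integrated against $\nu$. Put $s=\min\{q,1\}$. Since $s>H$, we can choose $s'\in(q-s,H)$. Formula (2.1) with exponent $s'$ gives

$$\int|x|^{s'}\nu(dx)=M\int\mathrm{Re}\,e_\nu(\xi)\,|\xi|^{-d-s'}d\xi .$$

This integral converges at infinity because $|e_\nu|\le2$. It converges at the origin by the Cauchy–Schwarz inequality, because $\|e_\nu\|<\infty$ and $s'<H$. As $\mathbb E|Z|^s<\infty$, it follows that

$$|e_*(\xi)|\int|e_x(\xi)|\,\nu(dx)\le M\min\{1,|\xi|^{s+s'}\}.$$

Since $s+s'>q$, Fubini's theorem applies to $\nu$, and likewise to $\nu_*$. Expanding $\|e_*+(e_\nu-e_*)\|^2$ now gives

$$\mathcal E(\nu)-\mathcal E(\nu_*)=\int G\,d(\nu-\nu_*)+\|\widehat\nu-\widehat\nu_*\|^2 .\tag{5.5}$$

Let $g_0$ be the value of $G$ on $\Omega\cap\{|x|=1\}$. Both measures have mass one, so we may replace $G$ by $G-g_0$. We apply Lemmas 5.1 and 5.2 on the two parts of $\Omega$.

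- Where $|x|\le1$, we have $G\le g_0$ and $\nu\le\lambda/m_*=\nu_*$.
- Where $|x|>1$, either $G\ge g_0$ and $\nu_*=0$ (if $d+q\ge2$), or $G=g_0$ (if $d+q<2$).

Hence the integral in (5.5) is nonnegative. Equality of the energies forces $\widehat\nu=\widehat\nu_*$, that is, $\nu=\nu_*$. $\square$

Applying Lemma 5.3 to $\nu_\varphi\le\lambda/m_\varphi$ completes the proof of Theorem 3.2. $\square$

### 5.3. Proof of Theorem 3.3

Put $\lambda_n=N_n^{-1}\sum_{i\le n}\delta_{X_i/h_n}$. For a bounded box $F$, the variable $N_n\lambda_n(F)$ is binomial with mean $N_n(\lambda(F)+o(1))$, and $N_n$ grows like a power of $n$. Apply Bernstein's inequality and the Borel–Cantelli lemma to the boxes with rational vertices. They show that $\lambda_n\to\lambda$ vaguely, almost surely. Fix an outcome for which this holds.

Put $L_n=Q(S_n)/v_n$, so that $E_n=\mathbb EL_n$. Consider a subsequence along which $L_n\to L<\infty$. The sets $S_n$ are eventually nonempty, since $Q(\emptyset)=\mathbb E\,r(0)^2>0$. Let $m_n=|S_n|/N_n$, and let $\nu_n$ be the empirical law of the $X_i/h_n$ with $i\in S_n$. By (5.2),

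$$L_n=\frac1{m_n}+\int|1-\widehat\nu_n|^2g_n\,d\xi,\qquad g_n(\xi)=\frac{g(\xi/h_n)}{v_nh_n^d}.\tag{5.6}$$

Pass to a further subsequence along which $m_n\to m\in(0,\infty]$ and $\nu_n\to\nu$ vaguely. Since $\nu_n\le\lambda_n/m_n$, we have $\nu\le\lambda/m$. In particular, $\nu=0$ if $m=\infty$.

Fix an annulus $\{\epsilon\le|\xi|\le1/\epsilon\}$. By (C3), $g_n\to c|\xi|^{-d-q}$ uniformly on it. Moreover $\widehat\nu_n\to\widehat\nu$ weakly in $L^2$ of the annulus, because the Fourier transform of an integrable function is continuous and vanishes at infinity. We use the weak lower semicontinuity of the norm and then let $\epsilon\to0$, obtaining

$$L\ge\frac1m+\mathcal E(\nu).\tag{5.7}$$

Thus $\mathcal E(\nu)<\infty$. So $\nu$ has mass one, $m$ is finite, and $\nu_n\to\nu$ weakly. Lemma 5.3 gives

$$L\ge\frac1m+A_*m^p\ge C_*.\tag{5.8}$$

If $L=C_*$, then $m=t_*^Dm_*$ and $m\nu=\varphi_*(\cdot/t_*)\lambda$, by the equality cases in Theorem 3.1 and Lemma 5.3.

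(i) We have shown that $\liminf L_n\ge C_*$ almost surely. Fatou's lemma gives the lower bound, and Theorem 3.1 shows that it is attained.

(ii) By bounded convergence, $\mathbb E(C_*-L_n)^+\to0$. If also $\mathbb EL_n\to C_*$, then $L_n\to C_*$ in $L^1$. Every subsequence therefore has a further subsequence along which $L_n\to C_*$ almost surely. Along it, the equality case above identifies every limit point, so $m_n\nu_n\to\varphi_*(\cdot/t_*)\lambda$ weakly, almost surely. This proves (3.5).

(iii) For a nearest neighbor rule, $m_n\nu_n$ is the restriction of $\lambda_n$ to the centered ball of radius $\rho_n/h_n$. In the argument above we may also assume that $\rho_n/h_n\to t\in[0,\infty]$. Since $0<m<\infty$, we must have $0<t<\infty$, and then $m\nu=\chi(\cdot/t)\lambda$. Now (5.7) reads $L\ge1/m+A_\chi m^p\ge C_\chi$. Fatou's lemma and Theorem 3.1 give the bound and its attainment. By Theorem 3.2, $C_\chi=C_*$ exactly when $d+q\ge2$. $\square$

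### 5.4. Proof of Theorem 3.4

Rescale so that the centered ball of probability $\alpha$ has radius one. The design ball then has radius greater than one. Put $\theta=1-\eta$, which does not depend on the thinning function. By (2.2), we must minimize

$$F(\nu)=\int|x|^q\nu(dx)-\frac\theta2\iint|x-y|^q\nu(dx)\nu(dy)$$

over the laws on the design ball with density at most $1/m_\chi$. Define $G_\theta$ by the formula of Lemma 5.1, now for any $d$ and $q$. By (2.1),

$$F(\nu)-F(\nu_\chi)=\int G_\theta\,d(\nu-\nu_\chi)+\theta\|\widehat\nu-\widehat\nu_\chi\|^2 .$$

As in (5.5), this is nonnegative whenever $G_\theta$ is nondecreasing in $|x|$. Lemma 5.1 therefore settles the case $d+q\ge2$.

Let $d=1$ and $q<1$. For $x>0$,

$$G_\theta'(x)=qx^{q-1}[1-\theta\psi(x)],\qquad\psi(x)=\frac{x^{1-q}\left[(x+1)^q-|x-1|^q\right]}{2q}.$$

On $(0,1]$ both factors of the numerator increase. For $x>1$, $\psi(x)$ is the mean of the convex function $y^{q-1}$ over $[1-1/x,1+1/x]$, so it decreases in $x$. Hence $\max\psi=\psi(1)=1/(H4^{1-H})$.

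If $\theta\le H4^{1-H}$, then $G_\theta$ is nondecreasing and the interval is optimal. Otherwise $G_\theta'<0$ on some interval $(1-\epsilon,1+\epsilon)$ inside the design ball. Move a small mass $s$ uniformly from $(1-\epsilon,1)$ to $(1,1+\epsilon)$. The density bound is preserved, and $F$ changes by a negative multiple of $s$ plus $O(s^2)$. So the interval is not optimal. $\square$

### 5.5. Proof of Theorem 3.5

On $[0,\infty)$ the function $\gamma$ is nonnegative and concave, with $\gamma(0)=0$. It is therefore nondecreasing and subadditive. Let $T,T'$ be independent with law $\pi_S$. Write $T_-$ and $T_+$ for the smaller and larger of $|T|$ and $|T'|$, and put $b(S)=\mathbb E\gamma(T_-)$.

Subadditivity gives $\gamma(T_+)\le\gamma(T_-)+\gamma(T-T')$. Hence, by (5.2),

$$Q(S)-\sigma^2/k=\tfrac12\mathbb E[\gamma(T_-)+\gamma(T_+)-\gamma(T-T')]\le b(S).$$

For a lower bound, note that $|1-\widehat\pi_S|\ge1-\mathrm{Re}\,\widehat\pi_S$, and that $\mathrm{Re}\,\widehat\pi_S$ is the Fourier transform of the symmetrization of $\pi_S$. By (5.1) and concavity,

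$$\begin{aligned}Q(S)-\sigma^2/k&\ge\mathbb E\gamma(T)-\tfrac14\mathbb E[\gamma(T_+-T_-)+\gamma(T_++T_-)]\\&\ge\mathbb E\gamma(T)-\tfrac12\mathbb E\gamma(T_+)=\tfrac12b(S).\end{aligned}$$

The ordered distances to $0$ in $S^\circ$ are at most those in $S$, so $b(S^\circ)\le b(S)$. The upper bound for $S^\circ$ and the lower bound for $S$ give (3.7).

For sharpness, consider an endpoint with $H<1/2$. Here $\nu_\chi$ is the law of the variable $R$ in Lemma 5.2. For two independent copies, the ratio of the minimum to the maximum is independent of the maximum and has the law of $R$. Hence

$$\mathbb E|R-R'|^q=\frac{2D}{2D+q}\,D\,\mathrm B(D,1+q).$$

Since $m_\chi=1/D$, formula (3.4) gives

$$\frac{A_*}{A_\chi}=\frac{D\,\mu(-q)\,\mu(D)^{q/D}}{2D+q-D(D+q)\,\mathrm B(D,1+q)}.\tag{5.9}$$

As $D\to\infty$, we have $p\to0$, $\mu(D)^{1/D}\to1$ and $\mathrm B(D,1+q)=O(D^{-1-q})$. Thus $C_*/C_\chi\to\mu(-q)/2$. Since $\mu(-q)\to1$ as $H\to0$, this proves (3.8).

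Suppose that (3.7) held with a factor $c_2<2$ in all the models considered. Take $\gamma(h)=|h|^q$, and apply it to the set retained by the optimal fuzzy set estimator. Selecting the same number of nearest points is a nearest neighbor rule. Theorem 3.3 would then give $C_\chi\le c_2C_*$ for all $H<1/2$ and $\beta\ge0$, contradicting (3.8). $\square$

### 5.6. Proof of Theorem 3.6

Write $b=b_n$, and let $Z,Z'$ be independent with law $\nu_\varphi$. Put

$$\Delta_x=r(x+bZ)-r(x),\qquad\Delta_x'=r(x+bZ')-r(x),\qquad w_x=\frac{f(x+bZ)}{\mathbb Ef(x+bZ)}.$$

Uniformly on $J$, we have $\mathbb Ef(x+bZ)\to f(x)$ and $\mathbb E(w_x-1)^2\to0$, and $w_x\le M$ for large $n$. Consequently $\eta\sim1/(na_nf(x))$ uniformly on $J$, and the event $\tau_n=0$ contributes an exponentially small error.

Given $\tau_n=k\ge1$, the retained pairs are i.i.d. The mean square error at $x$ is then

$$(\mathbb Ew_x\Delta_x)^2+\frac{\sigma^2+s_x}{k},\qquad\text{where }\ 0\le s_x\le\mathbb Ew_x\Delta_x^2 .\tag{5.10}$$

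By (C4), $\int[r(x+h)-r(x)]^2dx\le M|h|^q$ for all $h$, so $\int\mathbb E\Delta_x^2\,dx\le Mb^q$. Thus $\int_Js_x\,dx\to0$, and the second term of (5.10) gives the first term of (3.9).

By the Cauchy–Schwarz inequality, $\int_J(\mathbb E(w_x-1)\Delta_x)^2dx=o(b^q)$. We may therefore replace $w_x$ by $1$ in the first term of (5.10), with an integrated error $o(b^q)$. For fixed $u,u'$, weak convergence and $\Lambda(\partial J)=0$ give

$$b^{-q}\int_J[r(x+bu)-r(x+bu')]^2dx\longrightarrow\Lambda(J)\,|u-u'|^q,$$

and the left side is at most $M|u-u'|^q$. Since $(\mathbb E\Delta_x)^2=\mathbb E\Delta_x^2-\frac12\mathbb E(\Delta_x-\Delta'_x)^2$, dominated convergence yields

$$\int_J(\mathbb E\Delta_x)^2dx\sim\Lambda(J)\,b^q\,\mathcal E(\nu_\varphi)=\Lambda(J)A_\varphi a_n^q .$$

This proves (3.9). The minimum of its right side over $t$ is $A_\varphi^{1/(1+q)}$ times a factor that does not depend on $\varphi$. The last assertion follows from Theorem 3.2. $\square$
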